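\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\AQ}{\mathcal{A}_Q}
\newcommand{\Hm}{\mathcal{H}^{m-2}}
\newcommand{\Dir}{\operatorname{Dir}}
\newcommand{\sing}{\operatorname{sing}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\tr}{\operatorname{tr}}
\begin{document}
\title{Real algebraic sets as singular sets of multiple-valued Dirichlet minimizing maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By a theorem of Zhu, a $Q$-valued Dirichlet minimizing map into a sphere is continuous outside a closed set of codimension at least three. We ask which sets occur. We show that every real algebraic set $X\subset\R^m$, with $m\ge3$ and $2\dim X+2\le m$, is exactly the singular set of a $Q$-valued minimizer from flat $\R^m$ into the round $\Sp^k$, for every $k\ge2$ and every $Q\ge Q_0(X)$. In dimensions three and four these are all the algebraic sets that Zhu's theorem allows. If $m$ may grow, a fixed number of values (five for $\Sp^2$) realizes every nonempty real algebraic set, up to isomorphism, as the set of points of maximal density. We also give a single-valued minimizer from $\R^8$ to $\Sp^2$ whose singular set is not a topological manifold.
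\end{abstract}

\tableofcontents

\section{Introduction}
Schoen and Uhlenbeck \cite{su1} showed that the singular set of an energy minimizing map has codimension at least three. For maps into $\Sp^k$, $k\ge3$, this was improved in \cite{su2} and \cite{lw}. The optimal codimension, $\min\{k+1,7\}$, was recently obtained by Li \cite{li}.

The same problem can be posed for maps with values in Almgren's space $\AQ$ of unordered $Q$-tuples \cite{af}. Here the singular set $\sing u$ is the set where $u$ fails to be continuous. Branch points do not belong to it.

\begin{theorem}[\cite{zhu}]
If $u$ is a Dirichlet minimizing map from a ball in $\R^m$ to $\AQ(\Sp^k)$, then $u$ is H\"older continuous in the interior, outside a closed set of dimension at most $m-3$.
\end{theorem}

Hirsch \cite{hi} extended this to all compact targets. Hirsch, Stuvard and Valtorta \cite{hsv} proved that the singular set is rectifiable, and used a branched covering to obtain a discontinuous two-valued minimizer into a flat torus. Zhu asked whether Theorem 1.1 is optimal, or whether it can be improved as in \cite{su2,lw}.

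We study a stronger form of this question: which sets are singular sets? Even for $Q=1$, the known results are mostly restrictions. For maps into $\Sp^2$, Hardt and Lin \cite{hl} showed that in dimension four the singular set consists locally of finitely many points and H\"older curves. Halavati and Spolaor \cite{hs} showed, assuming an excess decay estimate, that its top stratum is analytic. Prescribed singular sets have been constructed for stable minimal hypersurfaces \cite{si} and for stationary harmonic maps \cite{jly}, but there the metric is built together with the solution. In our main result both metrics are the standard ones, and the map minimizes energy on every ball.

\begin{theorem}\label{main}
Let $m\ge3$ and let $X\subset\R^m$ be a real algebraic set with
$$2\dim X+2\le m.$$
There is $Q_0=Q_0(X)$ such that, for all $k\ge2$ and $Q\ge Q_0$, some Dirichlet minimizing map $u:\R^m\to\AQ(\Sp^k)$ has $\sing u=X$.

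The same holds with $\Sp^k$ replaced by any closed Riemannian manifold $N$ containing a closed, embedded, orientable minimal surface. Then $Q_0$ also depends on $N$.
\end{theorem}

The set $X$ need not be smooth, compact, orientable or of pure dimension. For $m=3,4$ the hypothesis is just $\dim X\le m-3$. Thus an algebraic subset of $\R^4$ is a singular set for some $Q$ if and only if Theorem 1.1 permits it. All algebraic curves occur, with their cusps, crossings and isolated points. By the Nash--Tognoli theorem \cite{to}, every closed smooth manifold of dimension $d\ge1$ is diffeomorphic to a singular set in $\R^{2d+2}$. Adding dummy variables also shows that, for large $Q$, the bound $m-3$ is attained for every $m\ge3$ and $k\ge2$ (Remark \ref{product}).

In Theorem \ref{main} the number of values depends on $X$. The next result shows that arbitrary algebraic singularities already appear for one fixed $Q$. We write $\Theta_u(x)=\lim_{r\to0}r^{2-m}\Dir(u;B_r(x))$ for the density.

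\begin{theorem}\label{fixed}
There is an absolute constant $Q_*$ with the following property. Let $X$ be a nonempty real algebraic set, let $k\ge2$, and let $Q\ge Q_*$. For some $m=m(X)$ there is a Dirichlet minimizing map $u:\R^m\to\AQ(\Sp^k)$ such that the set where $\Theta_u$ attains its maximum lies in $\sing u$ and is polynomially isomorphic to $X$. If $k=2$, it is enough that $Q\ge5$.
\end{theorem}

A variant of the argument gives something for ordinary harmonic maps as well. We do not know an earlier example of a single-valued minimizer from a flat domain to a round sphere whose singular set is not locally a manifold.

\begin{theorem}\label{single}
The map
$$u:\R^8=\mathbb H\times\mathbb H\to\Sp^2,\qquad u(p,q)=\frac{\operatorname{Im}(p\bar q)}{|\operatorname{Im}(p\bar q)|},$$
is energy minimizing. Its singular set is the five-dimensional cone of pairs $(p,q)$ that are linearly dependent over $\R$. This cone is not a topological manifold.
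\end{theorem}

The proof of Theorem \ref{main} goes as follows. Take a rational curve $y\mapsto W(y)$ of maximal isotropic subspaces of $\C^m$, with a polynomial frame $w(y)$. Solve a polynomial equation
$$F(y,w(y)^Tx)=0$$
for $y$, and pull the roots back by a holomorphic map $f$ from a minimal surface $\Sigma\subset N$ to $\CP^1$. The result is discontinuous exactly where the equation holds for all $y$ (Section 4). Each $W$ determines a skew matrix $J_W$. The map is minimizing if the matrix-valued form $J_{W\circ f}\,dA$ has a small primitive on $\Sigma$ (Section 3). We arrange this by making $f$ oscillate and moving the curve by a complex rotation (Section 5). We have no control over that rotation, so the curve must be chosen in advance in such a way that each of its rotations can cut out $X$ (Section 6).

Several ingredients come from earlier work. Implicit equations of this type are the twistor description of multivalued harmonic morphisms, related to Kerr's theorem in relativity; see Gudmundsson and Wood \cite{gw} and Baird and Wood \cite{bw1,bw2}. That their local solutions are harmonic is known. What we add is global minimality across the branch points and discontinuities, and the control of the singular set. Null Lagrangians and the coarea formula were used for sphere-valued maps in \cite{bcl,lin,abl,cg}, and complex varieties give Dirichlet minimizing functions by \cite{af,sp}. The cutoff in Section 3 follows the idea of Lawlor's vanishing calibrations \cite{la}. The rotation in Section 5 is a Hersch-type balancing, in the form of \cite{kn,bly}.

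Two questions remain open. We do not know whether, for $m\ge5$, all algebraic sets of dimension at most $m-3$ occur. Also, our values of $Q_0$ and $Q_*$ are not explicit, and we do not determine what happens for small $Q$ when $k\ge3$.

\section{Preliminaries}
We use the definitions of \cite{ds1}. The metric on $\AQ(\R^n)$ is denoted by $\mathcal G$. A map $u$ is in $W^{1,2}$ if the functions $\mathcal G(u(\cdot),T)$, $T\in\AQ(\R^n)$, are in $W^{1,2}$ and their gradients have a common $L^2$ majorant. Such a map $u=\sum_\alpha[[u_\alpha]]$ is approximately differentiable almost everywhere, and
$$\Dir(u;B)=\int_B|Du|^2=\int_B\sum_\alpha|Du_\alpha|^2 .$$
The target $N$ is isometrically embedded in some $\R^n$.

\begin{definition}
A map $u\in W^{1,2}_{loc}(\R^m,\AQ(N))$ is \emph{Dirichlet minimizing} if $\Dir(u;B)\le\Dir(v;B)$ for every ball $B$ and every $v\in W^{1,2}_{loc}(\R^m,\AQ(N))$ equal to $u$ outside $B$. The set $\sing u$ is the complement of the largest open set on which $u$ has a continuous representative.
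\end{definition}

The following integration by parts is standard.

\begin{lemma}\label{null}
Let $\beta$ be a smooth one-form on $N$. If $u,v\in W^{1,2}_{loc}(\R^m,\AQ(N))$ agree outside a ball $B$, then for all $i,j$,
$$\int_B\sum_\alpha d\beta(\partial_iu_\alpha,\partial_ju_\alpha)=\int_B\sum_\alpha d\beta(\partial_iv_\alpha,\partial_jv_\alpha).$$
\end{lemma}

\begin{proof}
Extend $\beta$ to a compactly supported form on $\R^n$. We claim that for $\eta\in C_c^\infty(\R^m)$ and $v\in W^{1,2}_{loc}(\R^m,\AQ(\R^n))$,
\begin{equation}\label{parts}
\int\eta\sum_\alpha d\beta(\partial_iv_\alpha,\partial_jv_\alpha)=\int\sum_\alpha\big(\partial_j\eta\,\beta(\partial_iv_\alpha)-\partial_i\eta\,\beta(\partial_jv_\alpha)\big).
\end{equation}
The graph of a Lipschitz $Q$-valued map is a current with no boundary over the interior of the domain \cite[Theorem 2.1]{ds2}. Testing this with $\eta\,\beta\wedge\bigwedge_{h\ne i,j}dx_h$ gives (\ref{parts}) for Lipschitz $v$.

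In general, work on a ball containing the support of $\eta$. There $v$ is $Ct$-Lipschitz on the set where the maximal function of $|Dv|$ is at most $t$, and the complement has measure $o(t^{-2})$. By Lipschitz extension we get $Ct$-Lipschitz maps $v^t$ with $t^2|\{v^t\ne v\}|\to0$; see \cite[Theorem 1.7 and Proposition 2.5]{ds1}. Both sides of (\ref{parts}) pass to the limit.

Now take $\eta=1$ near $\overline B$ and subtract the identities for $u$ and $v$.
\end{proof}

Throughout, $m\ge3$, $\ell=\lfloor m/2\rfloor$ and $G=SO(m,\C)$. The dot product on $\C^m$ is the complex \emph{bilinear} one, and $W^\perp$ refers to it. A subspace $W$ is isotropic if $W\subset W^\perp$. The isotropic subspaces of dimension $\ell$ form one or two compact $G$-orbits. We let $\mathcal W$ be one of them.

For $W\in\mathcal W$, the spaces $W$ and $\overline W$ are orthogonal for the Hermitian product. Let $\Pi_W$ be the Hermitian projection onto $W$, so that $\Pi_W^T=\Pi_{\overline W}$. Put
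$$J_W=i(\Pi_W-\Pi_{\overline W}).$$
This is a real skew matrix with operator norm $\|J_W\|=1$, and it acts on $W$ as multiplication by $i$. Hence, for $a,b\in\R^m$,
\begin{equation}\label{iso}
a+ib\in W\quad\Longrightarrow\quad J_Wb=a,\quad |a|=|b|,\quad a\cdot b=0 .
\end{equation}

\begin{definition}
A \emph{twistor curve} is an $m\times\ell$ matrix $w(y)$ of complex polynomials whose columns, for each $y\in\C$, form a basis of a space $W(y)\in\mathcal W$. Let $\hat w(y)\in\Lambda^\ell\C^m$ be the wedge product of the columns. Let $V\subset\Lambda^\ell\C^m$ be the span of the lines $\Lambda^\ell W$, $W\in\mathcal W$. The curve is \emph{full} if the vectors $\hat w(y)$ span $V$.
\end{definition}

The map $W$ extends holomorphically to $\CP^1$. If $g\in G$, then $gw$ is again a twistor curve.

\section{A Calibration Near a Minimal Surface}
Let $\Sigma\subset N$ be a closed, connected, oriented, embedded minimal surface. We allow $\Sigma=N$. We give $\Sigma$ its induced area form $dA$ and complex structure. The \emph{rows} of a linear map $\R^m\to T_s\Sigma$ are the rows $a,b\in\R^m$ of its matrix in a positive orthonormal basis of $T_s\Sigma$.

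\begin{theorem}[Calibration]\label{cal}
There is $\epsilon=\epsilon(N,\Sigma)>0$ with the following property. Let $\theta$ be a smooth one-form on $\Sigma$ with values in the real skew $m\times m$ matrices, such that
$$d\theta=J\,dA,\qquad \|J\|\le1,\qquad\|\theta(e)\|\le\epsilon|e|\quad\text{for all }e\in T\Sigma.$$
Let $u\in W^{1,2}_{loc}(\R^m,\AQ(\Sigma))$. Suppose that almost everywhere the rows $a,b$ of each $Du_\alpha$ satisfy
\begin{equation}\label{equal}
2\,a\cdot J(u_\alpha)b=|a|^2+|b|^2 .
\end{equation}
Then $u$ is Dirichlet minimizing as a map into $\AQ(N)$.

If $\Sigma=N$, no bound on $\theta$ is needed. For an equator $\Sp^2\subset\Sp^k$, the number $\epsilon$ does not depend on $k$.
\end{theorem}

\begin{proof}
Let $h$ be the distance to $\Sigma$ in $N$, and let $\pi$ be the nearest point projection. In Fermi coordinates the tangential block of the metric at $\exp_s\nu$ is $g_\Sigma-2\langle \mathrm{II},\nu\rangle+O(|\nu|^2)$, and the mixed block is $O(|\nu|)$. Therefore
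$$|\pi^*dA|=1+\langle\tr \mathrm{II},\nu\rangle+O(|\nu|^2).$$
The linear term vanishes because $\Sigma$ is minimal. So we can fix $\delta>0$ such that $\pi$ is a smooth submersion on $\{h<\delta\}$, and there
\begin{equation}\label{tube}
\|d\pi\|\le2,\qquad|\pi^*dA|\le1+\frac{h^2}{2\delta^2}.
\end{equation}
For the equator these two quantities are $1/\cos h$ and $1/\cos^2h$, so $\delta$ is independent of $k$.

Choose a smooth $\chi_0$ on $[0,\infty)$ with $\chi_0(0)=1$, $0\le\chi_0(t)\le(1-t)_+$, $|\chi_0'|\le2$, and $\chi_0(t)=0$ for $t\ge3/4$. Put
$$\epsilon=\delta/20,\qquad\chi=\chi_0(h^2/\delta^2),\qquad\beta_{ij}=\chi\,\pi^*\theta_{ij}.$$
The $\beta_{ij}$ are smooth one-forms on $N$. For a linear map $L:\R^m\to T_pN$ define
$$\Lambda(p,L)=\sum_{i,j=1}^md\beta_{ij}(Le_i,Le_j).$$

Claim: $\Lambda(p,L)\le|L|^2$.

We may assume $h(p)<\delta$. Split $L=L'+L''$, where $L''$ takes values in $\ker d\pi$ and $L'$ in its orthogonal complement. Let $a,b$ be the rows of $d\pi\circ L$, and let $\theta^1,\theta^2$ be the values of $\theta$ on the basis used to define them. With $c=L^T\nabla\chi$ we have
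$$\Lambda(p,L)=2\chi\,a\cdot Jb+2\,c\cdot(\theta^1a+\theta^2b).$$
Since $J$ is skew, we may replace $b$ in $a\cdot Jb$ by its component orthogonal to $a$. Hence $2a\cdot Jb\le2|a\wedge b|\le|\pi^*dA|\,|L'|^2$. By (\ref{tube}),
$$2\chi\,a\cdot Jb\le\Big(1-\frac{h^2}{\delta^2}\Big)\Big(1+\frac{h^2}{2\delta^2}\Big)|L'|^2\le\Big(1-\frac{h^2}{2\delta^2}\Big)|L'|^2.$$
The vector $\nabla\chi$ lies in $\ker d\pi$, so $|c|\le4h\delta^{-2}|L''|$. Also $|a|+|b|\le3|L'|$. Thus
$$2\,c\cdot(\theta^1a+\theta^2b)\le\frac{24\epsilon h}{\delta^2}|L'||L''|\le|L''|^2+\frac{144\epsilon^2h^2}{\delta^4}|L'|^2.$$
As $144\epsilon^2<\delta^2/2$, the claim follows.

On $\Sigma$ we have $\chi=1$ and $\nabla\chi=0$. So (\ref{equal}) says that $\Lambda(u_\alpha,Du_\alpha)=|Du_\alpha|^2$. If $v=u$ outside $B$, Lemma \ref{null} and the claim give
$$\Dir(u;B)=\int_B\sum_\alpha\Lambda(u_\alpha,Du_\alpha)=\int_B\sum_\alpha\Lambda(v_\alpha,Dv_\alpha)\le\Dir(v;B).$$
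If $\Sigma=N$, take $\beta=\theta$. Then $\Lambda=2a\cdot Jb\le|L|^2$, whatever the size of $\theta$.
\end{proof}

\begin{remark}
The surface need not be stable. The competitor $v$ may have any branching and any discontinuities, because the forms $d\beta_{ij}$ are exact on all of $N$.
\end{remark}

\section{Twistor Maps}
Let $w$ be a twistor curve and let $F\in\C[y,\zeta_1,\dots,\zeta_\ell]$. Write
\begin{equation}\label{P}
P(y,x)=F(y,w(y)^Tx)=\sum_{j=0}^Dc_j(x)y^j,
\end{equation}
and assume that $D\ge1$ and $c_D\not\equiv0$. Put
$$X_P=\{x\in\R^m:c_0(x)=\dots=c_D(x)=0\}.$$
Let $\ord_xP$ be the least order of vanishing at $x$ of the polynomials $c_j$.

For $x\in\R^m\setminus X_P$, the polynomial $P(\cdot,x)$ has $D$ roots in $\CP^1$, if a drop in degree is counted as roots at $\infty$. Given a nonconstant holomorphic map $f:\Sigma\to\CP^1$, define
\begin{equation}\label{u}
u(x)=\sum_{P(y,x)=0}\ \sum_{f(s)=y}[[s]],
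\end{equation}
both sums being taken with multiplicity. This map has $Q=D\deg f$ values, and it is continuous on $\R^m\setminus X_P$.

\begin{theorem}\label{tw}
Suppose that $\dim X_P\le m-3$. Then:
\begin{enumerate}
\item[(1)] $u\in W^{1,2}_{loc}(\R^m,\AQ(\Sigma))$, and $u$ satisfies (\ref{equal}) with $J(s)=J_{W(f(s))}$;
\item[(2)] $\sing u=X_P$;
\item[(3)] $\Theta_u(x)=2\omega_{m-2}\operatorname{Area}(\Sigma)\ord_xP$ for all $x\in\R^m$, where $\omega_{m-2}$ is the volume of the unit ball of $\R^{m-2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the sheets.} Write $P=P_0(y)P_1(y,x)$, where $P_1$ has no nonconstant factor depending on $y$ alone. Let $\tilde P$ be the product of the distinct irreducible factors of $P$ that involve $y$. Consider the polynomial
$$c_D(x)\,\operatorname{disc}_y\tilde P(x)\prod_cP_1(c,x),$$
where $c$ runs over the critical values of $f$ in $\C$. It is not zero. Let $E\supset X_P$ be its zero set in $\R^m$.

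In a complex neighborhood of a point $x_0\in\R^m\setminus E$, the distinct roots of $P(\cdot,x)$ are holomorphic functions $y(x)$ with constant multiplicities. Each of them is constant or avoids the critical values of $f$. So near $x_0$ each sheet $u_\alpha$ is constant, or is the composition of a root $y(x)$ with a local inverse of $f$.

Let $y_0=y(x_0)$. By (\ref{P}), $P(y_0,x_0+v)=0$ for all $v\in W(y_0)^\perp$. Near $(y_0,x_0)$ the zero set of $P$ in $\C\times\C^m$ is the graph of $y(\cdot)$. Hence $y(x_0+v)=y_0$ for all small $v\in W(y_0)^\perp$, and so
$$\nabla y(x_0)\in W(y_0).$$
If $a,b$ are the rows of $Du_\alpha(x_0)$, then $a+ib$ is a complex multiple of $\nabla y(x_0)$. By (\ref{iso}), equation (\ref{equal}) holds off $E$, and $|Du_\alpha|^2=2|a\wedge b|$ there.

\emph{Step 2: the energy.} Discard the finitely many $y\in\C$ for which $F(y,\cdot)\equiv0$. For the others put
$$Z_y=\{x\in\R^m:P(y,x)=0\},\qquad M_y(B)=\int_{Z_y\cap B}\ord_xP(y,\cdot)\,d\Hm(x).$$
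The map $x\mapsto w(y)^Tx$ is the orthogonal projection onto the $2\ell$-dimensional space $(W(y)\oplus\overline{W(y)})\cap\R^m$, followed by an isomorphism onto $\C^\ell$. This isomorphism is complex linear for the orthogonal complex structure $-J_{W(y)}$. So $Z_y$ is isometric to the product of $\R^{m-2\ell}$ with a complex algebraic hypersurface, and $M_y$ is its volume counted with multiplicity.

By Lelong's theorem, the volume ratio of a complex algebraic hypersurface in concentric balls increases from its multiplicity at the center to its degree. Consequently
\begin{equation}\label{lelong}
\frac{M_y(B_r(x))}{\omega_{m-2}r^{m-2}}\le\deg F,\qquad\lim_{r\to0}\frac{M_y(B_r(x))}{\omega_{m-2}r^{m-2}}=\ord_xP(y,\cdot).
\end{equation}

By Step 1 and the coarea formula,
$$\int_{B\setminus E}|Du|^2=2\int_\Sigma\int_{B\setminus E}\#\{\alpha:u_\alpha(x)=s\}\,d\Hm(x)\,dA(s).$$
We claim that the inner integral is $M_{f(s)}(B)$ for almost every $s$.

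First, the semialgebraic set $\{(y,x)\in\C\times(E\setminus X_P):P(y,x)=0\}$ has finite fibers over $E$, so it has dimension at most $m-1$. Its fiber over almost every $y$ has dimension at most $m-3$. Since $\dim X_P\le m-3$, we get $\Hm(Z_y\cap E)=0$ for almost every $y$.

Second, by Sard's theorem almost every $y$ is a regular value of $f$ and of all the local roots. Let $y$ be such a value, let $f(s)=y$, and suppose that $y$ is a root of multiplicity $\mu$ at $x_0\notin E$. Then exactly $\mu$ sheets take the value $s$ at $x_0$. Near $x_0$, the function $P(y,x)$ is a nonvanishing multiple of $(y-y(x))^\mu$, so $\ord_{x_0}P(y,\cdot)=\mu$.

This proves the claim. Thus
\begin{equation}\label{energy}
\int_{B\setminus E}|Du|^2=2\int_\Sigma M_{f(s)}(B)\,dA(s)<\infty .
\end{equation}

\emph{Step 3: proof of (1) and (3).} Almost every line parallel to a coordinate axis misses $X_P$, meets $E$ in a finite set, and has $|Du|$ locally square integrable on it. Let $T\in\AQ(\R^n)$. On such a line $\mathcal G(u,T)$ is continuous. Off a finite set it is locally Lipschitz, with derivative bounded by $|Du|$. Hence it is locally absolutely continuous on the line. Therefore $u\in W^{1,2}_{loc}$, and (1) follows from Step 1.

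For fixed $x$ we have $\ord_xP(y,\cdot)=\ord_xP$ for all but finitely many $y$. So (3) follows from (\ref{lelong}), (\ref{energy}) and dominated convergence.

\emph{Step 4: proof of (2).} We know that $\sing u\subset X_P$. Let $x_0\in X_P$. Each $Z_y$ contains $x_0$ and has positive $\Hm$ measure in every ball around it. So $x_0$ is a limit of points of $Z_y\setminus X_P$, and at those points the support of $u$ contains $f^{-1}(y)$. A representative continuous near $x_0$ would agree with (\ref{u}) off $X_P$. Its support at $x_0$ would then contain $f^{-1}(y)$ for infinitely many $y$, which is impossible.
\end{proof}

\section{Balancing}
To apply Theorem \ref{cal} we need $J_{W\circ f}$ to have mean exactly zero and to be small in a weak sense. We first construct oscillating maps.

\begin{lemma}\label{mix}
There are a probability measure $\nu$ on $\CP^1$ and nonconstant holomorphic maps $f_j:\Sigma\to\CP^1$ with the following properties. Every spherical disk of radius $r$ has $\nu$-measure at most $Cr$. For all $\phi\in L^1(\Sigma)$ and $H\in C(\CP^1)$,
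$$\int_\Sigma\phi\,(H\circ f_j)\,dA\longrightarrow\int_\Sigma\phi\,dA\int H\,d\nu .$$
\end{lemma}

\begin{proof}
Let $\mathbb T$ be a complex one-dimensional torus with Haar probability measure $dt$, and let $\wp:\mathbb T\to\CP^1$ be its Weierstrass function. Put $\nu=\wp_*dt$. The bound on disks holds because $\wp$ has local degree at most two.

Let $\lambda_j$ be the Latt\`es map, that is, the rational function with $\lambda_j(\wp(t))=\wp(jt)$. Take any nonconstant meromorphic function $f_0$ on $\Sigma$ and put $f_j=\lambda_j\circ f_0$. The measure $(f_0)_*(\phi\,dA)$ is absolutely continuous, so it equals $\wp_*(\psi\,dt)$ for some $\psi\in L^1(\mathbb T)$. The integral in question is then
$$\int_{\mathbb T}\psi(t)\,(H\circ\wp)(jt)\,dt .$$
Approximate $H\circ\wp$ uniformly by trigonometric polynomials and apply the Riemann--Lebesgue lemma.
\end{proof}

\begin{theorem}[Balancing]\label{bal}
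Let $w$ be a full twistor curve and let $\epsilon>0$. There are $g\in G$, a nonconstant holomorphic map $f:\Sigma\to\CP^1$, and a smooth one-form $\theta$ on $\Sigma$ with real skew matrix values, such that
$$d\theta=J_{gW(f(s))}\,dA,\qquad\|\theta(e)\|\le\epsilon|e|\quad\text{for all }e\in T\Sigma.$$
\end{theorem}

\begin{proof}
Let $\Gamma$ be the image of $G$ in $GL(V)$. It is an algebraic subgroup, and it lies in $SL(V)$ because $G$ is connected and semisimple. So $\Gamma$ is closed in $\operatorname{End}V$. For a probability measure $\sigma$ on $\CP^1$ put
$$\Psi_\sigma(\gamma)=\int\log\frac{|\gamma\hat w(y)|}{|\hat w(y)|}\,d\sigma(y),\qquad\gamma\in\Gamma .$$
The integrand is smooth on $\Gamma\times\CP^1$.

\emph{Step 1: local minima are balanced.} Let $A$ be real and skew. Then $e^{itA}\in G$ for real $t$, and $iA$ is Hermitian. If $\xi$ spans $\Lambda^\ell W$, then
$$\frac d{dt}\Big|_{t=0}\log|e^{itA}\xi|=\tr(iA\Pi_W)=\tfrac12\tr(AJ_W).$$
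So if the image of $g\in G$ is a local minimum point of $\Psi_\sigma$, then
\begin{equation}\label{zero}
\int J_{gW(y)}\,d\sigma(y)=0 .
\end{equation}

\emph{Step 2: $\Psi_\nu$ has compact sublevel sets.} Let $d$ be the degree of $\hat w$. Since $\hat w$ has no zeros, $|\hat w(y)|$ is comparable to $(1+|y|^2)^{d/2}$. Since the curve is full, $\gamma\mapsto\gamma\hat w$ is injective on $\operatorname{End}V$. By equivalence of norms, some coordinate $q$ of the polynomial $\gamma\hat w$ satisfies
$$\sup_y|q(y)|(1+|y|^2)^{-d/2}\ge c\|\gamma\|,$$
with $c>0$ independent of $\gamma$. Factor $q$ to obtain
$$|q(y)|(1+|y|^2)^{-d/2}=\kappa\prod_{i=1}^d\rho(y,y_i),\qquad y_i\in\CP^1,$$
where $\rho$ is the chordal distance, normalized to have maximum $1$. Then $\kappa\ge c\|\gamma\|$. The bound on disks in Lemma \ref{mix} gives $\int\log\rho(y,y')\,d\nu(y)\ge-C$, uniformly in $y'$. Hence
$$\Psi_\nu(\gamma)\ge\log\|\gamma\|-C .$$

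\emph{Step 3: conclusion.} By Step 2 the set $K=\{\Psi_\nu\le\min\Psi_\nu+1\}$ is compact. Let $\nu_j$ be the image of the normalized area measure of $\Sigma$ under $f_j$. By Lemma \ref{mix}, $\nu_j\to\nu$ weakly, so $\Psi_{\nu_j}\to\Psi_\nu$ uniformly on $K$.

Let $\gamma_j$ minimize $\Psi_{\nu_j}$ on $K$. After passing to a subsequence, $\gamma_j$ converges to a minimum point $\gamma_\infty$ of $\Psi_\nu$. So $\gamma_j$ is interior to $K$ for large $j$. Lift these points to $g_j,g_\infty\in G$, and put $J_j(s)=J_{g_jW(f_j(s))}$. By (\ref{zero}),
$$\int_\Sigma J_j\,dA=0\quad\text{for large }j,\qquad\int J_{g_\infty W(y)}\,d\nu(y)=0 .$$
The action of $G$ on $\mathcal W$ factors through $\Gamma$, so $J_{g_jW(y)}\to J_{g_\infty W(y)}$ uniformly in $y$. Lemma \ref{mix} now shows that $J_j\to0$ weakly-$*$ in $L^\infty(\Sigma)$.

Solve $\Delta\psi_j=J_j$ entry by entry, with $\int_\Sigma\psi_j=0$. The smooth, skew matrix functions $\psi_j$ tend to zero weakly in $W^{2,4}(\Sigma)$, and hence strongly in $C^1(\Sigma)$. For large $j$ take $g=g_j$, $f=f_j$ and $\theta=*d\psi_j$.
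\end{proof}

\section{Cutting Out an Algebraic Set}
In this section $X\subset\R^m$ is a nonempty real algebraic set with $2\dim X+2\le m$, that is, $\dim X\le\ell-1$. Let $\overline X$ be its Zariski closure in $\CP^m$, where $x$ is identified with $[1:x]$. The complex dimension of $\overline X$ is $\dim X$; see \cite[\S2.8]{bcr}. Every irreducible component of $\overline X$ contains a point of $X$, and $\overline X\cap\R^m=X$.

\begin{definition}
A space $W\in\mathcal W$ \emph{separates} a point $x\in\C^m$ from $X$ if there is no $[t:v]\in\overline X$ with $v-tx\in W^\perp$.
\end{definition}

\begin{lemma}\label{sep}
Every $x\in\R^m\setminus X$ is separated from $X$ by some $W\in\mathcal W$.
\end{lemma}

\begin{proof}
Since $[1:x]\notin\overline X$, the projection $[t:v]\mapsto[v-tx]$ is defined on $\overline X$. Its image $Y\subset\CP^{m-1}$ is a projective variety of dimension at most $\ell-1$. We need $W$ with $\mathbb P(W^\perp)\cap Y=\emptyset$.

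Let $\mathcal N=\{[v]:v\cdot v=0\}$. Every component of $Y$ contains a real point, and $\mathcal N$ contains none. Hence $\dim(Y\cap\mathcal N)\le\ell-2$, the intersection being empty if $\ell=1$.

We use the following case of Kleiman's theorem \cite{kl}. If a connected algebraic group acts transitively on a variety $M$, and $A,B\subset M$ are subvarieties with $\dim A+\dim B<\dim M$, then $gA\cap B=\emptyset$ for all $g$ in a dense Zariski open set.

The group $G$ is transitive on $\mathcal N$ and on $\CP^{m-1}\setminus\mathcal N$. Fix $W_0\in\mathcal W$. Since $W_0$ is maximal isotropic, $\mathbb P(W_0^\perp)\cap\mathcal N=\mathbb P(W_0)$. The dimension counts on the two orbits are
$$(\ell-1)+(\ell-2)<m-2,\qquad(m-\ell-1)+(\ell-1)<m-1 .$$
So $W=gW_0$ works for general $g$.
\end{proof}

\begin{lemma}\label{curve}
There is a full twistor curve $w$ with the following property. For every $g\in G$ and every $x\in\R^m\setminus X$ there is $y_0\in\C$ such that $gW(y_0)$ separates $x$ from $X$.
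\end{lemma}

\begin{proof}
For $W\in\mathcal W$, let $S_W$ be the set of $(g,x)\in G\times\C^m$ such that $gW$ does not separate $x$ from $X$. It is the projection of a Zariski closed subset of $G\times\C^m\times\overline X$. It is therefore Zariski closed, because $\overline X$ is projective. By the Noetherian property there are $W_1,\dots,W_r$ with
$$S_{W_1}\cap\dots\cap S_{W_r}=\bigcap_{W\in\mathcal W}S_W .$$
Each $g$ permutes $\mathcal W$, so by Lemma \ref{sep} this set does not meet $G\times(\R^m\setminus X)$. Enlarge the list so that the lines $\Lambda^\ell W_j$ span $V$. It remains to find a twistor curve through all the $W_j$.

Let $w_0$ be a basis matrix of some $W_0\in\mathcal W$, and write $W_j=g_jW_0$. The group $G$ is generated by its root subgroups. So $g_j=\prod_i\exp(A_{ji})$ for finitely many nilpotent $A_{ji}\in\mathfrak{so}(m,\C)$. Choose polynomials $\tau_j$ with $\tau_j(j')=\delta_{jj'}$ for $1\le j,j'\le r$, and put
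$$w(y)=\Big(\prod_j\prod_i\exp\big(\tau_j(y)A_{ji}\big)\Big)w_0 .$$
This is a twistor curve, and $W(j)=W_j$.
\end{proof}

\begin{theorem}\label{cut}
Let $w$ be as in Lemma \ref{curve}. For every $g\in G$ there is a polynomial $F$ such that $P(y,x)=F(y,(gw(y))^Tx)$ has positive degree in $y$ and $X_P=X$.
\end{theorem}

\begin{proof}
Write $\tilde w=gw$ and $X_\C=\overline X\cap\C^m$. The set
$$S=\{(y,\tilde w(y)^Tx'):y\in\C,\ x'\in X_\C\}\subset\C\times\C^\ell$$
is constructible. So its Euclidean closure $\overline S$ is the common zero set of finitely many polynomials $F_1,\dots,F_r$. Put $P_j(y,x)=F_j(y,\tilde w(y)^Tx)$. If $x\in X$, then $P_j(\cdot,x)\equiv0$ for all $j$.

Let $x\in\R^m\setminus X$, and take $y_0$ from Lemma \ref{curve}. We claim that $(y_0,\tilde w(y_0)^Tx)\notin\overline S$. Otherwise there are $y_i\to y_0$ and $x_i\in X_\C$ with $\tilde w(y_i)^T(x_i-x)\to0$. A subsequence of the unit vectors $(1,x_i)/|(1,x_i)|$ converges to some $(t,v)$. Then $[t:v]\in\overline X$ and $\tilde w(y_0)^T(v-tx)=0$, contrary to the choice of $y_0$.

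So a real point $x$ lies in $X$ if and only if $P_j(\cdot,x)\equiv0$ for all $j$. Let $M\ge1$ exceed the degrees in $y$ of all the $P_j$, and put
$$F=\sum_{j=1}^ry^{jM}F_j .$$
The terms $y^{jM}P_j$ involve disjoint sets of powers of $y$. Hence $X_P=X$. The polynomial $P$ is divisible by $y$, and it is nonzero because $X\ne\R^m$.
\end{proof}

\section{Proof of the Main Result}
\begin{proof}[Proof of Theorem \ref{main}]
If $X$ is empty, take a constant map. Otherwise let $\Sigma$ be a component of the given minimal surface. For $N=\Sp^k$ let $\Sigma$ be an equatorial $\Sp^2$. We make the following choices in order.
\begin{enumerate}
\item Take $\epsilon$ from Theorem \ref{cal} and $w$ from Lemma \ref{curve}.
\item Take $g$, $f$ and $\theta$ from Theorem \ref{bal}.
\item For this $g$, take $F$ from Theorem \ref{cut}.
\end{enumerate}
Let $u$ be the map (\ref{u}) associated with $gw$, $F$ and $f$. We have $X_P=X$, and $\dim X\le\ell-1\le m-3$. By Theorem \ref{tw}, $u\in W^{1,2}_{loc}$, $\sing u=X$, and $u$ satisfies (\ref{equal}) for the function $J$ with $d\theta=J\,dA$. By Theorem \ref{cal}, $u$ is Dirichlet minimizing in $N$.

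Let $Q_0=D\deg f$. For $Q>Q_0$, add $Q-Q_0$ constant sheets with values in $\Sigma$. They satisfy (\ref{equal}) and do not change the singular set. For spheres, none of the choices depends on $k$.
\end{proof}

\begin{remark}\label{product}
Extend $u$ to $\R^m\times\R^j$ independently of the second variable, and pad the matrix $\theta$ with zeros. Theorem \ref{cal} shows that the extension is minimizing. So $X\times\R^j$ is also a singular set. Starting from $m=3$ or $4$ gives singular sets of codimension exactly three in all higher dimensions.
\end{remark}

\section{A Fixed Number of Values}
Here we use the standard twistor curve of $\R^4$. For $(z,t)\in\C^2=\R^4$ put
$$\xi=z+yt,\qquad\xi'=y\bar z-\bar t .$$
The gradients of these two linear functions of $(z,t)$ span an isotropic plane $W_1(y)\subset\C^4$. On $\R^m=(\C^2)^{m/4}$ we use the direct sum $W(y)$ of copies of $W_1(y)$. The entries of $w(y)^Tx$ are then the functions $\xi_i,\xi_i'$ of the blocks $(z_i,t_i)$.

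\begin{lemma}\label{hk}
Let $\Sigma=\Sp^2\subset\Sp^k$, identified with $\CP^1$ by stereographic projection. There is a nonconstant rational map $f$, independent of $m$ and $k$, such that $J_{W(f(s))}\,dA$ has a primitive satisfying the hypotheses of Theorem \ref{cal}. If $k=2$, the identity map may be used instead.
\end{lemma}

\begin{proof}
It is enough to treat $m=4$, since a block diagonal sum of copies of $\theta$ has the same operator norm as $\theta$.

From the formulas for $\xi$ and $\xi'$ we see that $W_1(-1/\bar y)=\overline{W_1(y)}$. So $J_{W_1}$ is odd under the antipodal map, and $J_{W_1}dA$ is exact. This settles the case $k=2$.

The isotropic planes in $\C^4$ are the lines on a smooth quadric surface. Each $G$-orbit is one of the two rulings and is a copy of $\CP^1$. The map $W_1$ is injective, so it is a biholomorphism onto an orbit. In particular it is full, and each $g\in G$ satisfies $gW_1=W_1\circ M_g$ for a M\"obius map $M_g$. Apply Theorem \ref{bal} with the $\epsilon$ of the equator, and replace $f$ by $M_g\circ f$.
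\end{proof}

For example, with $m=4$, $k=2$ and $F=\xi$, Theorems \ref{cal} and \ref{tw} recover the minimality of the Hopf cone, due to Coron and Gulliver \cite{cg}.

\begin{proof}[Proof of Theorem \ref{fixed}]
By introducing new variables for monomials, we may replace $X$ with a polynomially isomorphic set $X\subset\R^n$ defined by real polynomials $p_1,\dots,p_s$ of degree at most two, where $n,s\ge1$. Let $r=s+n$ and $m=4(n+r)$. Put
\begin{align*}
q_j&=p_j(\xi_1,\dots,\xi_n),&&1\le j\le s,\\
q_{s+i}&=\xi_i'-y\xi_i=-\bar t_i+y(\bar z_i-z_i)-y^2t_i,&&1\le i\le n .
\end{align*}
For fixed $x$, each $q_j$ has degree at most two in $y$. They all vanish identically in $y$ if and only if $t_1=\dots=t_n=0$ and $(z_1,\dots,z_n)$ is a real point of $X$. Let $X'\subset\R^m$ be the set of such $x$ whose last $r$ blocks are zero. It is a copy of $X$.

Take
$$F=\sum_{j=1}^r\xi_{n+j}\big(q_j+y^3\xi_{n+j}\big).$$
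Then $P$ has degree $D=5$ in $y$, and
$$c_5=\sum_{j=1}^rt_{n+j}^2,\qquad c_4=2\sum_{j=1}^rz_{n+j}t_{n+j}.$$
Since $r\ge2$, these are coprime holomorphic polynomials. Hence $\dim X_P\le m-4$.

Suppose that $\ord_xP\ge2$. Then for each $j$ the polynomial
$$\partial P/\partial z_{n+j}=q_j+2y^3(z_{n+j}+yt_{n+j})$$
vanishes identically in $y$ at $x$. Comparing powers of $y$ gives $q_j\equiv0$ and $z_{n+j}=t_{n+j}=0$. So $x\in X'$.

Conversely, let $x\in X'$. Both factors in each term of $F$ vanish at $x$ for all $y$, and $c_5$ vanishes there to order exactly two. Thus $\ord_xP=2$ on $X'$, and $\ord_xP\le1$ elsewhere.

Define $u$ by (\ref{u}), with $f$ from Lemma \ref{hk}. It is minimizing by Theorems \ref{cal} and \ref{tw}. By Theorem \ref{tw}, $\Theta_u$ attains its maximum exactly on $X'\subset\sing u$. The number of values is $Q_*=5\deg f$, or $5$ if $k=2$. Larger $Q$ are obtained by adding constant sheets.
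\end{proof}

\section{Single-Valued Maps}
A \emph{Clifford system} is a linear map $e\mapsto R(e)$ from $\R^{k+1}$ to the real symmetric $m\times m$ matrices with $R(e)^2=|e|^2I$. It defines a quadratic map $\mu:\R^m\to\R^{k+1}$ by
$$\mu(x)\cdot e=x\cdot R(e)x .$$
These maps are harmonic morphisms \cite{bw2}. Their zero sets appear in \cite{fkm}, and Riedler \cite{ri} uses them to pull back minimal cones. The next theorem extends the result of \cite{cg} on the Hopf maps. Its proof is modeled on Lin's argument for $x/|x|$ \cite{lin}.

\begin{theorem}\label{cliff}
For every Clifford system with $k\ge2$, the map $u=\mu/|\mu|:\R^m\to\Sp^k$ is energy minimizing, and $\sing u=\mu^{-1}(0)$.
\end{theorem}

\begin{proof}
Let $e_0,\dots,e_k$ be an orthonormal basis of $\R^{k+1}$, and put $R_a=R(e_a)$. These matrices are orthogonal, and $R_aR_b$ is skew for $a\ne b$. So the gradients $\nabla(\mu\cdot e_a)=2R_ax$ are mutually orthogonal and have length $2|x|$. In particular $m\ge k+1\ge3$, and $\mu$ is a submersion away from the origin.

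It follows that $|Du|^2=4k|x|^2/|\mu|^2$ is locally integrable away from the origin. It is also integrable near the origin, being homogeneous of degree $-2$. As $\mu^{-1}(0)$ has codimension at least three, $u\in W^{1,2}_{loc}$. The map is discontinuous at the nonzero points of $\mu^{-1}(0)$ because $\mu$ is a submersion there. It is discontinuous at the origin because it is nonconstant and homogeneous of degree zero.

For $v\in W^{1,2}_{loc}(\R^m,\Sp^k)$, with components $v_a=v\cdot e_a$, put
$$\Lambda(Dv)=\Big|\sum_aR_a\nabla v_a\Big|^2-|Dv|^2=\sum_{a\ne b}\nabla v_a\cdot R_aR_b\nabla v_b .$$
The last expression is a linear combination of $2\times2$ minors of $Dv$ with constant coefficients. By Lemma \ref{null}, $\int_B\Lambda(Dv)=\int_B\Lambda(Du)$ whenever $v=u$ outside $B$.

The vector $\sum_aR_a\nabla v_a$ does not depend on the orthonormal basis. At a given point $x$ choose $e_0=v(x)$. Then $\nabla v_0(x)=0$, so at most $k$ terms are nonzero. The Cauchy--Schwarz inequality gives
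$$\Lambda(Dv)\le(k-1)|Dv|^2 .$$
For $v=u$, each of the $k$ terms equals $2x/|\mu(x)|$, so equality holds. Integrating gives $\Dir(u;B)\le\Dir(v;B)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{single}]
For $e\in\operatorname{Im}\mathbb H=\R^3$ put $R(e)(p,q)=(eq,\bar ep)$. This is a Clifford system on $\R^8$, and $\mu(p,q)=2\operatorname{Im}(p\bar q)$. By Theorem \ref{cliff}, $u$ is minimizing. Its singular set $C$ consists of the pairs with $p\bar q$ real, that is, the pairs that are linearly dependent over $\R$.

So $C$ is the cone over $L=(\Sp^3\times\Sp^1)/\pm1$. This manifold is an $\Sp^3$-bundle over a circle, and therefore
$$H_2(C,C\setminus\{0\})\cong H_1(L)\cong\mathbb Z .$$
The corresponding local homology group of a five-dimensional manifold is zero. Hence $C$ is not a topological manifold at the origin.
\end{proof}

\begin{thebibliography}{99}
\bibitem{af} F. J. Almgren, Jr., \emph{Almgren's Big Regularity Paper}, World Scientific, 2000.
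\bibitem{abl} F. Almgren, W. Browder and E. H. Lieb, Co-area, liquid crystals, and minimal surfaces, Lecture Notes in Math. 1306, Springer, 1988, 1--22.
\bibitem{bw1} P. Baird and J. C. Wood, Hermitian structures and harmonic morphisms in higher dimensional Euclidean spaces, Internat. J. Math. 6 (1995), 161--192.
\bibitem{bw2} P. Baird and J. C. Wood, \emph{Harmonic Morphisms Between Riemannian Manifolds}, Oxford University Press, 2003.
\bibitem{bcr} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.
\bibitem{bly} J.-P. Bourguignon, P. Li and S.-T. Yau, Upper bound for the first eigenvalue of algebraic submanifolds, Comment. Math. Helv. 69 (1994), 199--207.
\bibitem{bcl} H. Brezis, J.-M. Coron and E. H. Lieb, Harmonic maps with defects, Comm. Math. Phys. 107 (1986), 649--705.
\bibitem{cg} J.-M. Coron and R. Gulliver, Minimizing $p$-harmonic maps into spheres, J. Reine Angew. Math. 401 (1989), 82--100.
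\bibitem{ds1} C. De Lellis and E. Spadaro, $Q$-valued functions revisited, Mem. Amer. Math. Soc. 211 (2011), no. 991.
\bibitem{ds2} C. De Lellis and E. Spadaro, Multiple valued functions and integral currents, Ann. Sc. Norm. Super. Pisa Cl. Sci. (5) 14 (2015), 1239--1269.
\bibitem{fkm} D. Ferus, H. Karcher and H.-F. M\"unzner, Cliffordalgebren und neue isoparametrische Hyperfl\"achen, Math. Z. 177 (1981), 479--502.
\bibitem{gw} S. Gudmundsson and J. C. Wood, Multivalued harmonic morphisms, Math. Scand. 73 (1993), 127--155.
\bibitem{hs} A. Halavati and L. Spolaor, Higher regularity and analyticity of $C^{1,\alpha}$ singular strata, arXiv:2612.20558.
\bibitem{hl} R. Hardt and F.-H. Lin, The singular set of an energy minimizing map from $B^4$ to $S^2$, Manuscripta Math. 69 (1990), 275--289.
\bibitem{hi} J. Hirsch, Partial H\"older continuity for $Q$-valued energy minimizing maps, Comm. Partial Differential Equations 41 (2016), 1347--1378.
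\bibitem{hsv} J. Hirsch, S. Stuvard and D. Valtorta, Rectifiability of the singular set of multiple valued energy minimizing harmonic maps, Trans. Amer. Math. Soc. 371 (2019); arXiv:1708.02116.
\bibitem{jly} W. Jiang, C. Li and W. Yu, Prescribed singular sets for stationary harmonic maps, arXiv:2609.21443.
\bibitem{kn} G. Kempf and L. Ness, The length of vectors in representation spaces, Lecture Notes in Math. 732, Springer, 1979, 233--243.
\bibitem{kl} S. L. Kleiman, The transversality of a general translate, Compositio Math. 28 (1974), 287--297.
\bibitem{la} G. R. Lawlor, A sufficient criterion for a cone to be area-minimizing, Mem. Amer. Math. Soc. 91 (1991), no. 446.
\bibitem{li} X. Li, Optimal regularity of stable harmonic maps to spheres, arXiv:2608.20272.
\bibitem{lin} F.-H. Lin, A remark on the map $x/|x|$, C. R. Acad. Sci. Paris S\'er. I Math. 305 (1987), 529--531.
\bibitem{lw} F.-H. Lin and C. Y. Wang, Stable stationary harmonic maps to spheres, Acta Math. Sin. (Engl. Ser.) 22 (2006), 319--330.
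\bibitem{ri} O. Riedler, Harmonic morphisms and minimal submanifolds, arXiv:2603.01995.
\bibitem{su1} R. Schoen and K. Uhlenbeck, A regularity theory for harmonic maps, J. Differential Geom. 17 (1982), 307--335.
\bibitem{su2} R. Schoen and K. Uhlenbeck, Regularity of minimizing harmonic maps into the sphere, Invent. Math. 78 (1984), 89--100.
\bibitem{si} L. Simon, Stable minimal hypersurfaces in $\R^{N+1+\ell}$ with singular set an arbitrary closed $K\subset\{0\}\times\R^\ell$, Ann. of Math. 197 (2023), 1205--1234.
\bibitem{sp} E. Spadaro, Complex varieties and higher integrability of Dir-minimizing $Q$-valued functions, Manuscripta Math. 132 (2010), 415--429.
\bibitem{to} A. Tognoli, Su una congettura di Nash, Ann. Scuola Norm. Sup. Pisa (3) 27 (1973), 167--185.
\bibitem{zhu} W. Zhu, A regularity theory for multiple-valued Dirichlet minimizing maps, arXiv:math/0608178.
\end{thebibliography}
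\end{document}
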